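# *Research Note*

Claude

*Autonomous unpublished manuscript*

# A Complexity Dichotomy for Valued RCC-5 and Its Boolean Extensions with Parthood

## Abstract

Satisfiability is known to be polynomial or NP-complete for each subclass of the spatial algebra RCC-5. We extend this dichotomy to optimisation. For every finite set of cost functions on the five basic relations, deciding whether regions can be arranged within a given total cost is polynomial or NP-complete. The same holds for every finite set of cost functions of any arity that depend on which Boolean combinations of their arguments are empty, provided that parthood or proper parthood is available as a hard constraint. Regions are non-empty proper subsets of a set. The tractable cases are solved by local consistency and submodular minimisation, or reduce to temporal optimisation problems, whose classification is known.

## 1. Introduction

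Spatial knowledge often includes preferences as well as requirements. An overlap may be allowed but expensive, and an inconsistent description may have to be repaired at least cost (Condotta, Mensi, Nouaouri, Sioutis, & Ben Saïd, 2015). Such knowledge may also mention unions, intersections and complements of regions (Wolter & Zakharyaschev, 2000). This article studies what these two features do to the complexity of RCC-5.

For hard constraints, much is known. Renz and Nebel (1997) found the maximal tractable subclass of RCC-5 that contains the basic relations. Jonsson and Drakengren (1997) proved that every subclass is either NP-complete or contained in one of four tractable subalgebras. The closest later results are the following.

- Bodirsky and Bodor (2024) used Ramsey theory to prove a dichotomy for relations of any arity defined by Boolean combinations of RCC-5 formulae, assuming that all basic relations are present. Neither costs nor terms such as $x\cap y$ are covered.
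- Bodirsky and Hils (2012) allowed Boolean terms and identified one maximal tractable class of hard constraints.
- Bodirsky, Bonnet and Semanišinová (2025) proved a dichotomy for cost functions over the ordered rationals.

We prove two dichotomies for finite sets of cost functions. Theorem 4.2 allows any arity and arbitrary Boolean terms, and assumes that one of the hard constraints $\{\mathtt{PP}\}$ and $\{\mathtt{PP},\mathtt{EQ}\}$ can be expressed. It includes the P versus NP-complete dichotomy of Bodirsky and Bodor. Theorem 4.3 covers binary RCC-5 cost functions with no such assumption, and extends the dichotomy of Jonsson and Drakengren from the costs $0$ and $\infty$ to arbitrary costs. One branch of the proof uses the theorem on the rationals.

Several ideas are borrowed. Chains are split off as in Kompatscher and Pham (2018), and the division into Horn and bijunctive cases goes back to Schaefer (1978). Testing conditions one at a time is the independence method (Cohen, Jeavons, Jonsson, & Koubarakis, 2000). The levels in Section 3 resemble the valuations of q-Horn formulae (Boros, Crama, & Hammer, 1990). The use of unary costs to expose non-submodularity follows Cohen, Cooper, Jeavons and Krokhin (2006).

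Section 2 sets up the problem and divides the languages into cases. Section 3 gives the algorithms, and Section 4 proves the hardness results and the classification. A short discussion follows.

## 2. Valued RCC-5 with Boolean Terms

A *region* is a non-empty proper subset of a set $U$. An *interpretation* chooses $U$ and assigns regions to variables. Two regions stand in exactly one *basic relation*: $\mathtt{DR}$ (disjoint), $\mathtt{PO}$ (partial overlap), $\mathtt{PP}$ (proper part, written $x\subset y$), its converse $\mathtt{PPI}$, or $\mathtt{EQ}$. Excluding $U$ as a region does not affect RCC-5, since $U$ can be enlarged.

**Definition 2.1** A *point* over a finite set $V$ of variables is a subset of $V$. A *configuration* on $V$ is a non-empty set $P$ of points such that every variable belongs to some but not all of them. Its *restriction* to $W\subseteq V$ is $P|W=\{p\cap W: p\in P\}$.

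In an interpretation, each element of $U$ gives a point, namely the set of variables whose regions contain it. These points form a configuration, which records exactly which Boolean terms are empty. Every configuration $P$ arises in this way, with $U=P$. If $P$ on $V$ and $Q$ on $W$ agree on $V\cap W$, they have the common extension
$$\{p\subseteq V\cup W : p\cap V\in P,\ p\cap W\in Q\}. \tag{1}$$

A *cost function* on $W$ maps the configurations on $W$ to $\mathbb Q\cup\{\infty\}$. It is applied to larger configurations by restriction. An *RCC-5 cost function* is a binary one that depends only on the basic relation between its arguments. A *relation* is a set of configurations. We identify it with the function that is $0$ on its members and $\infty$ elsewhere, so that conjunction is addition. A *language* $\Gamma$ is a finite set of cost functions, and $\mathrm{ROPT}(\Gamma)$ is the following problem.

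INSTANCE: A rational $\theta$ and a finite sum $\Theta$ of terms $\varphi(v_1,\dots,v_k)$ with $\varphi\in\Gamma$. Terms and variables may repeat.
QUESTION: Is $\min\Theta\le\theta$, where the minimum is over all interpretations?

The problem is in NP, since a solution needs only a bounded number of points for each term.

**Definition 2.2** The *closure* $\overline\Gamma$ is the least set that contains $\Gamma$ and $\{\mathtt{EQ}\}$ and is closed under substitution of variables, sums, positive rational multiples, addition of rational constants, and the following operations:

- $(\varphi|W)(Q)=\min\{\varphi(P):P|W=Q\}$;
- $\mathrm{Feas}(\varphi)=\{P:\varphi(P)<\infty\}$;
- $\mathrm{Opt}(\varphi)=\{P:\varphi(P)=\min\varphi<\infty\}$.

Members of $\overline\Gamma$ are called *definable*.

The next lemma is standard over finite domains (Fulla & Živný, 2016).

**Lemma 2.3** For finite $\Delta\subseteq\overline\Gamma$, $\mathrm{ROPT}(\Delta)$ reduces in polynomial time to $\mathrm{ROPT}(\Gamma)$.

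**Proof:** Treat one operation at a time, adjusting the threshold. Equalities are removed by merging variables, and multiples are obtained by repeating terms. By (1), $\varphi|W$ can be replaced by $\varphi$ with fresh variables. The finite values of a sum of $s$ terms from a fixed language are multiples of a fixed rational and have size $O(s)$. Hence $\mathrm{Opt}(\varphi)$ can be replaced by polynomially many copies of $\varphi-\min\varphi$. Likewise, $\mathrm{Feas}(\varphi)$ can be replaced by $\varphi$ if the other terms are repeated polynomially often. □

Complementing all regions turns $\Gamma$ into its *dual*, which has the same complexity. An *incomparability* is a non-empty binary relation in whose members neither region includes the other. We call $\Gamma$ *linear* if no incomparability is definable. For linear languages we use the following result.

**Theorem 2.4** (Bodirsky et al., 2025) Let $\Delta$ be a finite set of functions $\mathbb Q^k\to\mathbb Q\cup\{\infty\}$, each invariant under applying an increasing bijection of $\mathbb Q$ to all arguments. Deciding whether a sum of terms over $\Delta$ can take a value at most a given rational is polynomial or NP-complete.

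The configuration of a chain of regions depends only on their order, including ties. Evaluating the functions of $\Gamma$ on chains therefore gives a set $\Gamma^{\rm ch}$ of this kind.

**Lemma 2.5** Let $\Gamma$ be linear, and let one of $\{\mathtt{PP}\}$, $\{\mathtt{PP},\mathtt{EQ}\}$, $\{\mathtt{PP},\mathtt{PPI}\}$, $\{\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}$ be definable. Then every instance has the same minimum over $\Gamma$ as over $\Gamma^{\rm ch}$.

**Proof:** Suppose that $\min\Theta<\infty$, and start with $R=\mathrm{Opt}(\Theta)$. For any two variables, some member of $R$ makes them comparable, by linearity. So we can conjoin $\{\mathtt{EQ}\}$, the given relation or its converse on this pair, keeping $R$ non-empty and definable. After all pairs have been treated, $R$ consists of optimal chains. □

*From here through Theorem 4.1, we assume that $\Gamma$ is not linear and that $\{\mathtt{PP}\}$ or $\{\mathtt{PP},\mathtt{EQ}\}$ is definable.*

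For disjoint sets of variables $X,Y$, let $n(X,Y)$ say that some point includes $X$ and avoids $Y$. Write $n(X,y)$ for $n(X,\{y\})$ and $f(X)$ for $n(X,\varnothing)$. When $f(X)$ holds, $X$ is a *face*.

**Lemma 2.6** All relations $n(X,Y)$ are definable, and so is $\{\mathtt{PP}\}$.

**Proof:** Let $J(u,v)$ be a definable incomparability on new variables. Using the available parthood relation, require $u$ to be part of each $x\in X$, and each $y\in Y$ to be part of $v$. A point containing $u$ but not $v$ then witnesses $n(X,Y)$.

Conversely, let $P$ on $X\cup Y$ contain the point $X$, and take $Q\in J$. Combine the point $X$ with every point of $Q$, and every other point of $P$ with $\{v\}$. All inclusions hold, and $X\cup\{v\}$ shows that they are proper. Finally, $x\subset y$ is the conjunction of $x\{\mathtt{PP},\mathtt{EQ}\}y$ and $n(\{y\},x)$. □

A configuration $P$ is *isolated* if $\{P\}$ is definable.

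**Lemma 2.7** Every inclusion-maximal member of a definable relation is isolated. Hence a definable function with finite minimum attains it at an isolated configuration. Restrictions of isolated configurations are isolated. If $R$ is definable, every isolated member of $R|W$ extends to an isolated member of $R$.

**Proof:** If $P$ on $V$ is maximal in $R$, then $R\wedge\bigwedge_{p\in P}n(p,V\setminus p)=\{P\}$. Apply this to $\mathrm{Opt}(\varphi)$ for the second claim. The third follows from the definition of closure. To extend an isolated $Q$, take a maximal member of $R\wedge\{Q\}$. □

The *clause* $X\to Y$ is *valid* in $P$ if $n(X,Y)$ fails, and *prime* if in addition no proper subclause is valid. Its *shape* is $(|X|,|Y|)$. Prime clauses have at least two variables, and $P$ consists of all points that satisfy its prime clauses. For $|X|+|Y|\ge2$, let $K(X,Y)$ say that $X\to Y$ is valid and $n(Y,X)$ holds. A shape is *available* if the corresponding relation $K$ is definable.

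**Lemma 2.8**

1. The shape of a prime clause of an isolated configuration is available.
2. If $(i,j)$ and $(k,l)$ are available and $j,k\ge1$, then so is $(i+k-1,j+l-1)$.

**Proof:** 1. Let $X\to Y$ be prime in an isolated $P$. Add new variables $x'\subset x$ for $x\in X$ and $y'\supset y$ for $y\in Y$, and require $n(Y',X')$. Together with $\{P\}$, this implies $K(X',Y')$.

Conversely, let $Q\in K(X',Y')$, and form all unions of a point of $P$ and a point of $Q$ that respect the inclusions. The point $Y'$ combines with every point of $P$, which also makes the inclusions proper. Every $q\in Q$ omits some $x'$ or contains some $y'$. By primality, $P$ has a point whose trace on $X\cup Y$ is $X\setminus\{x\}$ or $X\cup\{y\}$, respectively, and $q$ combines with it.

2. Take two relations $K$ that share just one variable, on the right of the first clause and the left of the second. The set of all points satisfying both clauses is the greatest member of their conjunction, so it is isolated. The resolvent is prime in it, since any assignment to the other variables that satisfies the resolvent extends to both clauses. □

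We call $\Gamma$ *Horn* if all prime clauses of isolated configurations have $|Y|\le1$. Its isolated configurations are then closed under intersection, and so contain $\varnothing$. We call $\Gamma$ *bijunctive* if all these clauses have two variables and both $(2,0)$ and $(0,2)$ are available.

**Lemma 2.9** Either $\Gamma$ or its dual is Horn, or $\Gamma$ is bijunctive, or both $(2,1)$ and $(1,2)$ are available.

**Proof:** Suppose that neither $\Gamma$ nor its dual is Horn. Then some available shape $(i,j)$ has $i\ge2$, and some has $j\ge2$. If all available shapes have $i+j=2$, then $\Gamma$ is bijunctive. Otherwise, by duality, we may assume that one has $i+j\ge3$ and $i\ge2$. Identifying variables gives one of $(2,1),(3,0)$ and one of $(1,2),(0,2)$. By Lemma 2.8, $(3,0)$ together with either of the latter gives $(2,1)$ or $(3,1)$, and hence $(2,1)$. Finally, $(0,2)$ and $(2,1)$ give $(1,2)$. □

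## 3. Tractable Languages

A relation is *possible* in $R$ if its conjunction with $R$ is non-empty. Two relations *clash* in $R$ if each is possible but their conjunction is not. We often use the following observation. If finitely many definable relations are separately but not jointly possible in a non-empty definable $R$, then two of them clash in some definable $R'\subseteq R$. To see this, take a minimal impossible subfamily and conjoin all but two of its members to $R$.

**Definition 3.1** A *double switch* is a definable relation in which two relations $n(X_1,y_1)$ and $n(X_2,y_2)$ clash, where $X_1,X_2\neq\varnothing$, and in which every member contains $\varnothing$ and has $X_1$ and $X_2$ as faces.

**Lemma 3.2** Suppose that there is no double switch. Let $\varphi$ be definable, and let every member of $\mathrm{Feas}(\varphi)$ contain $\varnothing$ and have $X\ne\varnothing$ as a face. Then $\min(\varphi+n(X,y))$ is $\min\varphi$ or $\infty$.

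**Proof:** Otherwise normalise the two minima to $0$ and $1$. Take a copy $\varphi'$ on new variables. Let $\psi$ be $\varphi+\varphi'$ together with $y\subset x'$ for all $x'\in X'$, the relation $n(X,y')$, and the requirement that $\varnothing$ be a point. Every feasible configuration satisfies $n(X,y)$ or $n(X',y')$. It therefore costs at least $1$, and at least $2$ if it satisfies both.

For either copy, choose a configuration of cost $1$ satisfying its $n$-relation, and for the other choose one of cost $0$. The unions $p\cup p'$ in which $y\in p$ implies $X'\subseteq p'$ form a feasible configuration of cost $1$. Thus $\mathrm{Opt}(\psi)$ is a double switch. □

Let $r\ge2$ bound the arities in $\Gamma$. Both of our algorithms begin with the polynomial procedure in Figure 1.

```
1 algorithm LISTS
2 Input: a sum Θ with variable set V.
3 for every W ⊆ V with |W| ≤ 3r do
4    L_W ← the configurations on W at which all terms within W are finite
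5 repeat for all W ⊆ W' with |W'| ≤ 3r
6    L_W ← L_W ∧ (L_W' | W);   L_W' ← L_W' ∧ L_W
7 until nothing changes
8 if some L_W is empty then reject
```

Figure 1: Computing the lists $L_W$.

Each list is definable and contains the restriction of every feasible configuration, so rejection is correct. We assume from now on that no list is empty. Since $L_{W'}|W=L_W$, whether a relation is possible does not depend on which list covering its variables is used. For a term $\varphi$ of $\Theta$, let $L_\varphi$ be the list on its variables. Clearly
$$\min\Theta\ \ge\ \sum_\varphi\min(\varphi+L_\varphi). \tag{2}$$

We first treat bijunctive languages. A *literal* is a variable or its complement. For a set $F$ of literals, $\langle F\rangle$ says that some point makes them all true. In an isolated configuration, this holds iff $\langle a,b\rangle$ holds for all $a,b\in F$. Let $a\parallel b$ say that $\langle a,b\rangle$ fails and $\langle\bar a,\bar b\rangle$ holds. All these relations are definable, including $a\subset b$, which is $a\parallel\bar b$.

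**Lemma 3.3** Let $\Gamma$ be bijunctive with no double switch. Let $R\ne\varnothing$ and $\varphi$ be definable.

1. If $\langle a,c\rangle$ holds throughout $R$, then $\langle a,b\rangle$ and $\langle c,d\rangle$ do not clash in $R$.
2. $\min(\varphi+\langle a,b\rangle)$ is $\min\varphi$ or $\infty$.
3. If $\langle F\rangle$ is possible in $R$, it is possible together with all those $\langle a,b\rangle$, $a\in F$, that are possible in $R$.
4. If $\langle a,b\rangle$ is possible in $R$ for all $a,b\in F$, then so is $\langle F\rangle$.

**Proof:** 1. Add new variables with $x_1\subset b$, $\bar a\subset y_1$, $x_2\subset d$ and $\bar c\subset y_2$. Then $n(\{x_1\},y_1)$ implies $\langle a,b\rangle$, and $n(\{x_2\},y_2)$ implies $\langle c,d\rangle$. Given $P\in R$, extend its points in all ways that respect the inclusions. In this extension the inclusions are proper and both converse implications hold. By $\langle a,c\rangle$, some point avoids all four new variables. Restricting to these variables and requiring the point $\varnothing$ would therefore turn a clash into a double switch.

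2. Make the same construction with $x_1,y_1$ alone, and apply Lemma 3.2.

3. Fix one possible $\langle a,b\rangle$ with $a\in F$. Impose $\langle a,d\rangle$ for each $d\in F$, and then the remaining $\langle c,d\rangle$ with $c,d\in F$, one at a time. By part 1, $\langle a,b\rangle$ stays possible. An isolated witness shows that it is possible in $R\wedge\langle F\rangle$. By part 1 again, no two such relations clash in a definable subset of $R\wedge\langle F\rangle$.

4. Use induction on $|F|$, applying part 3 to $F\setminus\{b\}$. □

**Lemma 3.4** Assume in addition that some $\langle s,t\rangle$ and $\langle u,v\rangle$ clash in a definable relation $S$.

1. If $\langle\bar a,\bar b,\bar c,\bar d\rangle$ holds throughout $R$, then $a\parallel b$ and $c\parallel d$ do not clash in $R$.
2. If $\langle\bar a,\bar b\rangle$ holds throughout $\mathrm{Feas}(\varphi)$, then $\min(\varphi+(a\parallel b))$ is $\min\varphi$ or $\infty$.
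3. If some $P\in R$ satisfies $\langle c,d\rangle$ and $\langle\bar a,\bar b,c\rangle$, then $a\parallel b$ and $\langle c,d\rangle$ do not clash in $R$.

**Proof:** To *attach* $S$ to $(a,b)$, add a fresh copy of $S$ with $a\subset s$ and $b\subset t$. Given $\langle\bar a,\bar b\rangle$, the relation $\langle u,v\rangle$ then implies $a\parallel b$.

Suppose that $P$ has a point $o$ outside $a$ and $b$, that $Q\in S$, and that $P$ satisfies $a\parallel b$ or $Q$ satisfies $\langle s,t\rangle$. Every point of $P$ combines with some point of $Q$ without violating the inclusions, and $o$ combines with all of them. So $P$ and $Q$ have a common extension in which the inclusions are proper.

1. Suppose that they clash. Attach $S$ to $(a,b)$ and a second copy $S'$ to $(c,d)$, and require $\langle u,u'\rangle$. Use the construction above for both copies, with $o$ outside all four literals. Since $o$ combines with any pair of points of the two copies, $\langle u,u'\rangle$ holds. Thus $\langle u,v\rangle$ and $\langle u',v'\rangle$ are each possible. They are not jointly possible, contrary to Lemma 3.3(1).

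2. Attach $S$ to $(a,b)$ in $\varphi$, obtaining $\psi$. Then $\min\psi=\min\varphi$ and $\min(\psi+\langle u,v\rangle)=\min(\varphi+(a\parallel b))$. Apply Lemma 3.3(2).

3. Suppose that they clash. Conjoin $R$, a primed copy of $R$, and
$$\bar c\parallel\bar c',\qquad \langle d,d'\rangle,\qquad \langle\bar a,\bar b,\bar a',\bar b'\rangle .$$
A point in $d\cap d'$ lies in $c$ or $c'$, so $a\parallel b$ and $a'\parallel b'$ cannot both hold. Take $P$ for the first copy and a member satisfying $a'\parallel b'$ for the second. Form all unions of their points in which $c$ or $c'$ is true. This extends both configurations and satisfies the displayed relations. For the last two, use the points of $P$ in $c\cap d$ and in $\bar a\cap\bar b\cap c$. So $a'\parallel b'$ is possible, and by symmetry so is $a\parallel b$. This contradicts part 1. □

The next lemma is the usual local-to-global argument for 2-SAT (see Jeavons, Cohen, & Cooper, 1998).

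**Lemma 3.5** Let $G_W$, for $|W|\le3r$, be configurations with $G_{W'}|W=G_W$. Suppose that a point belongs to $G_W$ whenever its traces on all pairs $W''\subseteq W$ belong to $G_{W''}$. Then the $G_W$ are the restrictions of one configuration on $V$.

**Proof:** Extend a given point of $G_W$ one variable $v$ at a time, keeping all traces on pairs allowed. Suppose that including $v$ fails on $\{u,v\}$ and excluding it fails on $\{u',v\}$. Then the current trace on $\{u,u'\}$ has no extension in $G_{\{u,u',v\}}$, a contradiction. Take all points obtained in this way. □

**Theorem 3.6** If $\Gamma$ is bijunctive and has no double switch, then equality holds in (2). Hence $\mathrm{ROPT}(\Gamma)$ is polynomial.

**Proof:** By Lemma 3.5, it suffices to find isolated $G_W\in L_W$ that are compatible under restriction and minimise each $\varphi+L_\varphi$.

First suppose that no two relations $\langle a,b\rangle$ clash in any definable relation. Let $G_W$ be an isolated member of $L_W$ satisfying all possible $\langle a,b\rangle$. Isolated configurations are determined by these relations, so $G_W$ is unique and the family is compatible. Impose the relations one at a time on $\varphi+L_\varphi$. By Lemma 3.3(2) the minimum does not change, and by Lemma 2.7 it is attained at $G_W$.

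Otherwise Lemma 3.4 applies. By Lemma 3.3(4), the configurations $\bigcup L_W$ satisfy the hypothesis of Lemma 3.5. So there is $z\subseteq V$ with $z\cap W\in\bigcup L_W$ for all $W$. Let $F$ be the set of literals over $W$ that are true at $z$. Let $\Sigma_W$ consist of those relations
$$\langle a,b\rangle\quad(a\in F),\qquad\qquad a\parallel b\quad(\bar a,\bar b\in F)$$
over $W$ that are possible in $L_W$.

Each is possible in $L_W\wedge\langle F\rangle$. For the first kind, this is Lemma 3.3(3). For the second, impose the $\langle c,d\rangle$ with $c,d\in F$ one at a time, using Lemma 3.4(3) with a member $P$ that contains $z\cap W$. No two members of $\Sigma_W$ clash in a definable subset of $L_W\wedge\langle F\rangle$, by Lemmas 3.3(1), 3.4(1) and 3.4(3). Hence some isolated $G_W\in L_W$ satisfies $\Sigma_W$.

If $a$ or $b$ is in $F$, then $G_W$ satisfies $\langle a,b\rangle$ iff this is possible in the lists. Otherwise it does so iff $a\parallel b$ is impossible. So $G_W$ is again unique, and the family is compatible. Minimality follows as before, imposing the first kind of relation before the second and using Lemma 3.4(2). □

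For the rest of this section, $\Gamma$ is Horn. For $|X|\ge2$, let $h(X)$ be $K(X,\varnothing)\wedge\bigwedge_{Z\subsetneq X}f(Z)$ if $(|X|,0)$ is available, and the empty relation otherwise. It is definable. By Lemma 2.8, an isolated configuration satisfies it iff $X$ is a minimal non-face.

The relations in Table 1 are called *ports*. Each implies its prerequisites. We omit prerequisites with $|Z|\le1$, which always hold.

| Port | Kind | Level | Prerequisites |
|---|---|---|---|
| $f(X)$, $\lvert X\rvert\ge2$ | sink | $\lvert X\rvert$ | $f(Z)$ for $Z\subsetneq X$ |
| $h(X)$, $\lvert X\rvert\ge2$ | source | $\lvert X\rvert$ | $f(Z)$ for $Z\subsetneq X$ |
| $n(X,y)$, $X\neq\varnothing$ | source | $1$ | $f(Z)$ for $Z\subseteq X$ |

Table 1: The ports.

**Definition 3.7**

- A *conflict* is a sequence of at least two ports with a definable relation $R$ such that their prerequisites hold throughout $R$, the ports are jointly impossible in $R$, and they become possible when any one is omitted.
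- A port $\alpha$ is *costly* if $\min\varphi<\min(\varphi+\alpha)<\infty$ for some definable $\varphi$ such that the prerequisites of $\alpha$ hold throughout $\mathrm{Feas}(\varphi)$.
- A source and a sink *match* if the level of the source is at most that of the sink.
- A *hard driver* is a conflict of two sources or of two sinks. A *soft driver* is a single costly port. A driver *drives* a port if each of its own ports matches that port.

Any two or more ports of a conflict form a conflict, since the others can be conjoined to $R$.

For a matching source and sink on disjoint variables, we define a *link*. The link from $h(X)$ to $f(X')$ fixes a surjection $g:X'\to X$ and requires $g(x')\subset x'$ for all $x'\in X'$. The link from $n(X,y)$ to $f(X')$ fixes $x_0\in X'$ and requires $y\subset x_0$ and $f(X\cup(X'\setminus\{x_0\}))$.

**Lemma 3.8**

1. An isolated configuration that satisfies a link and the prerequisites of its ports satisfies at least one of the two ports.
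2. Let $P_i$ and $Q_j$ be finitely many isolated configurations on disjoint variables. Between each $P_i$ and $Q_j$, place at most one link, from a source on $P_i$ to a sink on $Q_j$. Suppose that for each link all prerequisites and at least one port hold. Then some common extension satisfies all links.

**Proof:** 1. If $h(X)$ fails, then $X$ is a face, and hence so is $X'$. If $n(X,y)$ fails, a point including $X\cup(X'\setminus\{x_0\})$ contains $y$, and hence $x_0$.

2. Take all unions of points, one from each configuration, that respect the inclusions. A point of $Q_j$ extends by $\varnothing$ elsewhere, so the inclusions are proper. A point $p$ of $P_i$ requires, in a linked $Q_j$, either $g^{-1}(p\cap X)$ or a subset of $\{x_0\}$. This set is a face: it is a proper subset of $X'$ unless the source fails, and then the sink holds. So $p$ extends, with $\varnothing$ in the other $P_{i'}$.

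It remains to find the face required by a link from $n(X,y)$. If the source holds, combine its witness with a point including $X'\setminus\{x_0\}$. Otherwise combine points including $X$ and $X'$. □

**Lemma 3.9**

1. Let $(A,\sigma)$ and $(B,\tau)$ be conflicts on disjoint variables, where $\sigma$ and $\tau$ match. Then $(A,B)$ is a conflict.
2. Let a soft driver drive $\beta$. Let $\varphi$ be definable, with the prerequisites of $\beta$ holding throughout $\mathrm{Feas}(\varphi)$. For each rational $\lambda>0$ there is a definable $\varphi'\ge\varphi$ that equals $\varphi+\lambda[\beta\text{ fails}]$ on isolated configurations, where $[\cdot]$ is the 0–1 indicator.
3. If $(\alpha,\beta)$ is a conflict and $\beta$ is driven, then $\alpha$ is costly or forms a conflict with a copy of itself.

**Proof:** 1. Conjoin the two relations and the link. If $A$ and $B$ all held in an isolated member, both linked ports would fail, contrary to Lemma 3.8(1). To omit one port of $A$, use Lemma 3.8(2) to join an isolated witness omitting that port to one omitting $\tau$. Treat $B$ symmetrically.

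2. Let $\psi$, on new variables, witness that the driver $\delta$ is costly. Normalise it so that $\min\psi=0$ and $\min(\psi+\delta)=\lambda$. Add $\psi$ and the link between $\delta$ and $\beta$ to $\varphi$, and minimise over the new variables. A cheapest extension of a feasible isolated configuration can be chosen isolated. By Lemma 3.8, its extra cost is $0$ if $\beta$ holds and $\lambda$ otherwise.

3. For a hard driver, apply part 1 twice, joining a copy of $(\alpha,\beta)$ to each of its ports. For a soft driver, apply part 2 with $\lambda=1$ to the relation of the conflict. The minimum is $0$, and it becomes $1$ when $\alpha$ is imposed. □

Call $\Gamma$ *unobstructed* if it has no double switch and neither of the following occurs.

- **(H1)** A hard driver drives all ports of a conflict of three sinks.
- **(H2)** A hard driver drives a costly port.

Assume for the rest of the section that $\Gamma$ is unobstructed. A level $j$ is *low* if no driver consists of sources of level at most $j$. A level $j$ that is not low is *middle* if some driver consists of sinks of level at least $j$, and *top* otherwise. Low levels precede middle levels, which precede top levels.

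Level 1 is low. Indeed, isolated configurations contain $\varnothing$, so a hard driver of level 1 gives a double switch, and Lemma 3.2 excludes a soft one. All middle ports and top sinks are driven. We call low sources and top sinks *free*, and a port *active* if it is free or middle.

**Lemma 3.10** A free port is not costly and is in no conflict with another active port. No conflict has three middle ports. Moreover, one of the following holds.

- **(I)** No middle port is costly.
- **(II)** Every middle port is driven by a soft driver, and no two middle ports of the same kind form a conflict.

**Proof:** By the definition of levels, no driver consists of free ports. In particular, free ports are not costly. Let $(\alpha,\beta)$ be a conflict with $\alpha$ free and $\beta$ active. By Lemma 3.9(3), $\beta$ is not driven, so it is a low source. The same argument with the roles exchanged makes $\alpha$ a low source. Then $(\alpha,\beta)$ is a driver of free ports, a contradiction.

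If there is no middle level, we are done. Otherwise choose a driver $D$ of sources whose levels are at most the least middle level. It drives every sink that is not low.

Suppose that $D$ is hard. Since (H2) fails, no such sink is costly. So each middle source is driven by a hard driver, and is not costly either. This gives (I). By Lemma 3.9(1), these hard drivers let us replace each middle source in a conflict by a sink that is not low. A conflict of three middle ports would thus give (H1).

Suppose that $D$ is soft. Two sinks that are not low cannot form a conflict, since it would drive $D$. So each middle source is driven by a costly sink. A conflict of two middle sources would drive such a sink, chosen for the larger of their levels. This gives (II), which also excludes conflicts of three middle ports. □

We return to the instance $\Theta$. A set $X\subseteq V$ with $|X|\le r$ is low, middle or top according to its size, and $\varnothing$ is low. It is *forced* if it is a face of every isolated member of $L_X$. By Lemma 2.7, subsets of forced sets are forced, and forced sets are faces in the isolated members of all lists covering them.

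A set $\Sigma$ of ports is *supported* if, for each prerequisite $f(Z)$ of a member, $f(Z)\in\Sigma$ or $Z$ is forced. Write $\Sigma|W$ for the members whose variables lie in $W$. We call $\Sigma$ *coherent* if $\Sigma|W$ is possible in $L_W$ for all $|W|\le3r$.

**Lemma 3.11** Let $\Sigma$ be a supported set of active ports within $W$ that is impossible in a non-empty definable $R\subseteq L_W$. Then either one member of $\Sigma$ is impossible in $R$, or two middle ports of $\Sigma$ form a conflict and are jointly impossible in $R$.

**Proof:** Take a minimal supported $\Sigma'\subseteq\Sigma$ that is impossible in $R$. Let $T$ consist of its members that are not prerequisites of other members. Since $T$ implies $\Sigma'$, it is impossible in $R$. Deleting any member of $T$ from $\Sigma'$ leaves a supported set, which has an isolated witness in $R$. This witness satisfies all prerequisites of $T$. So if $|T|\ge2$, then $T$ is a conflict, with $R$ and these prerequisites as its relation. Apply Lemma 3.10. □

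Let $\mathcal X$ be the family of middle sets whose low subsets are all forced. A *selection* is a family $N\subseteq\mathcal X$ closed under subsets within $\mathcal X$. Put
$$\Sigma(N)=\{f(X):X\in N\}\cup\{h(X):X\text{ minimal in }\mathcal X\setminus N\}.$$
An isolated member of $L_W$ satisfies $\Sigma(N)|W$ iff its faces in $\mathcal X$ are exactly the members of $N$ within $W$. We call $N$ *admissible* if $\Sigma(N)$ is coherent. In that case put
$$\Phi(N)=\sum_\varphi\min\bigl(\varphi+L_\varphi+\Sigma(N)|W_\varphi\bigr),$$
where $W_\varphi$ is the variable set of the term $\varphi$.

**Lemma 3.12** An admissible selection exists, and $\min\Theta$ is the minimum of $\Phi$.

**Proof:** *Existence.* Go through $\mathcal X$ by increasing size, maintaining a coherent set $\Sigma$. Skip $X$ if one of its proper subsets in $\mathcal X$ is unselected. Otherwise either add $f(X)$ and select $X$, or add $h(X)$.

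Suppose that both choices destroy coherence. By Lemma 3.11, each is impossible together with at most one earlier port. Let $W$ consist of $X$ and the variables of these earlier ports, so $|W|\le3r$. An isolated member of $L_W$ satisfying $\Sigma|W$ has all proper subsets of $X$ as faces. It therefore satisfies $f(X)$ or $h(X)$, a contradiction.

*Lower bound.* If $\min\Theta<\infty$, the faces in $\mathcal X$ of an isolated optimal configuration form an admissible $N$ with $\Phi(N)\le\min\Theta$.

*Upper bound.* Let $N$ be admissible. Starting with $\Sigma=\Sigma(N)$, go through the sets $X$ of size at most $r$ by increasing size.

- A low $X$ is *present* iff it is forced. Add $h(X)$ if $X$ is a minimal unforced set.
- A middle $X$ is present iff $X\in N$.
- A top $X$ is present iff its proper subsets are present and $f(X)$ is possible in $L_X$. In that case add $f(X)$.

Finally, add every possible $n(X,y)$ with $X$ present and non-empty. Each added port is free and possible, and $\Sigma$ stays supported. By Lemma 3.11 it stays coherent.

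These additions do not change any minimum in $\Phi(N)$. Forced prerequisites can be imposed at no cost by Lemma 2.7, the port itself is not costly, and the minimum stays finite.

Choose isolated $G_W\in L_W$ satisfying $\Sigma|W$. Its faces of size at most $r$ are exactly the present subsets of $W$. For present $X$, put
$$X^*=X\cup\{y\notin X: n(X,y)\text{ is impossible in the lists}\}.$$
Since $G_W$ is closed under intersection, its least point including a present $X\subseteq W$ is $X^*\cap W$. So $G_W$ is unique when $|W|\le r$, and $G_{W_\varphi}$ attains the minimum for $\varphi$ in $\Phi(N)$.

Let $M=\{X^*:X\text{ present}\}$ and $|W|\le r$. For present $X$, we have $X^*\cap W\in G_{X\cup W}|W=G_W$. Conversely, each $p\in G_W$ is present and equals $p^*\cap W$. Thus $M|W=G_W$, and $M$ is a configuration of cost $\Phi(N)$. □

**Lemma 3.13** In case (II), let $\mathcal A_W$ consist of the families of faces in $\mathcal X$ of isolated members of $L_W$. Then $\mathcal A_W$ is closed under union and intersection, and $\Phi$ is submodular.

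**Proof:** For middle $X$, the relation $K(X,\varnothing)$ is definable. Indeed, there is a costly sink of level at least $|X|$, and an isolated optimum of its witness has a minimal non-face of that size. Apply Lemma 2.8 and identify variables.

Let $N_1,N_2\in\mathcal A_W$ come from $Q_1,Q_2$. Every sink of $\Sigma(N_1\cap N_2)|W$ holds in both $Q_i$, and every source holds in at least one. By (II), a conflicting pair consists of a source and a sink. So Lemma 3.11 gives $N_1\cap N_2\in\mathcal A_W$.

Let $R$ be $L_W$ conjoined with $K(X,\varnothing)$ for all $X\in\mathcal X\setminus(N_1\cup N_2)$ within $W$. Both $Q_i$ belong to $R$, so each $f(X)$ with $X\in N_1\cup N_2$ is possible in $R$. By Lemma 3.11 and (II), they are jointly possible. Thus $N_1\cup N_2\in\mathcal A_W$.

Now let $e$ be the summand of $\Phi$ for a term $\varphi$, viewed as a function on $\mathcal A_W$ with $W=W_\varphi$. On a finite distributive lattice, it suffices to check submodularity for pairs that cover their meet: the general inequality is the sum of these over the grid spanned by two saturated chains. Suppose then that $N_1,N_2$ cover $N_0=N_1\cap N_2$, that $N_3=N_1\cup N_2$, and that
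$$e(N_0)+e(N_3)>e(N_1)+e(N_2).$$
Let $\psi$ be $\varphi+R$ together with $f(Z)$ for every $Z\subseteq W$ that is forced or in $N_0$. Its feasible isolated configurations give exactly the four selections $N_i$, with least costs $e(N_i)$.

Choose $X_i$ minimal in $N_i\setminus N_0$ for $i=1,2$. The prerequisites of $f(X_i)$ and $h(X_i)$ hold throughout $\mathrm{Feas}(\psi)$. Applying Lemma 3.9(2) to one or the other, we can add $\lambda_i[X_i\text{ is a face}]$ on isolated configurations, for rational $\lambda_i$ of either sign. Choose $\lambda_1,\lambda_2$ so that $N_1,N_2$ have equal least cost and $N_0,N_3$ have equal least cost. Then exactly $N_1$ and $N_2$ are optimal. Applying $\mathrm{Opt}$ gives a conflict $(f(X_1),f(X_2))$, contrary to (II). □

**Theorem 3.14** If $\Gamma$ is Horn and unobstructed, then $\mathrm{ROPT}(\Gamma)$ is polynomial.

**Proof:** The kinds of the levels up to $r$, and the isolated configurations on at most $3r$ variables, are finite data that depend only on $\Gamma$. By Lemma 3.12, it suffices to minimise $\Phi$.

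In case (I), imposing the ports of an admissible $\Sigma(N)$ by increasing level changes no minimum. So equality holds in (2).

In case (II), each $\mathcal A_W$ is a lattice of sets of bounded size. It is therefore described by unit clauses and implications between statements "$X\in N$". Together these clauses describe the admissible selections. A submodular function that can be evaluated in polynomial time can be minimised in polynomial time over a lattice given in this way (Schrijver, 2000). □

## 4. Classification of the Languages

It remains to show that each situation excluded above causes hardness.

**Theorem 4.1** Let $\Gamma$ be non-linear, with $\{\mathtt{PP}\}$ or $\{\mathtt{PP},\mathtt{EQ}\}$ definable. Then $\mathrm{ROPT}(\Gamma)$ is NP-complete if

1. both $(2,1)$ and $(1,2)$ are available, or
2. there is a double switch, or
3. $\Gamma$ is Horn and (H1) holds, or
4. $\Gamma$ is Horn and (H2) holds.

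**Proof:** We use Lemma 2.3 throughout. Parts 1–3 reduce from 3-SAT with three distinct variables in each clause.

*Part 1.* Take variables $s,t$, a variable $u_\ell$ for each propositional literal, and a variable $w_C$ for each clause $C=\ell_1\vee\ell_2\vee\ell_3$. Require $n(\{s\},t)$ and
$$K(\{s\},\{u_v,u_{\neg v}\}),\qquad K(\{u_{\ell_1},u_{\ell_2}\},\{w_C\}),\qquad K(\{w_C,u_{\ell_3}\},\{t\})$$
for all $v$ and $C$. If a point $p$ contains $s$ but not $t$, the literals with $u_\ell\notin p$ are consistent and meet every clause.

Conversely, a satisfying assignment gives a point consisting of $s$, the $u_\ell$ of false literals, and the $w_C$ of clauses whose first two literals are false. Order the variables with $s$ first, then the $u_\ell$, then the $w_C$, and $t$ last. This point and all final segments of the order, including $\varnothing$, form a solution.

*Part 2.* Regard clauses as ordered. Form a directed multigraph on the propositional variables, with an arc for each two consecutive literals of a clause. We first arrange that there is at most one directed walk between any two vertices.

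Replace a variable with $k$ occurrences by $v_0,\dots,v_{4k-1}$, made equivalent by a cycle of implications. In each of these binary clauses, write the variable of even index first. Use $v_{4j-3}$ for the $j$th occurrence. A vertex of even index has no incoming arc and two successors. One successor lies in no original clause, and from the other a walk can only follow one original clause. So walks are unique.

For each propositional variable $v$, take a copy of the double switch, and name its pairs $(X_v,y_v)$ and $(X_{\neg v},y_{\neg v})$. For a clause $\ell_1\vee\dots\vee\ell_k$, require $y_{\ell_i}\subset x$ for all $i<k$ and $x\in X_{\ell_{i+1}}$, and require $n(X_{\ell_1},y_{\ell_k})$. In a solution, the literals satisfying $n(X_\ell,y_\ell)$ are consistent. They meet every clause, since otherwise $X_{\ell_1}\to y_{\ell_k}$ would be valid.

Conversely, given a satisfying assignment, choose in each copy a member satisfying $n(X_\ell,y_\ell)$ for the true literal $\ell$. Take all unions of points that respect the inclusions. The vertices reachable from any $v$ form a tree. A point in the copy of $v$ extends as follows: in each other copy of the tree, entered at a literal $\ell$, choose a point including $X_\ell$, and elsewhere choose $\varnothing$. So the chosen members are the restrictions of the resulting configuration, and the inclusions are proper.

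Finally, let $\ell_i$ be true in $\ell_1\vee\dots\vee\ell_k$. Run this construction from a point including $X_{\ell_1}$, choosing at $\ell_i$ a point that omits $y_{\ell_i}$. If $i<k$, use $\varnothing$ on the subtree starting at $\ell_{i+1}$. The result witnesses $n(X_{\ell_1},y_{\ell_k})$.

*Part 3.* For each variable $v$, take a copy of the driver, with sources $\sigma_v,\sigma_{\neg v}$. For each clause, take a copy of the conflict of three sinks, and link its sinks to the sources of the three literals. In an isolated solution, some sink of each clause fails, so its source holds. The literals whose sources hold are consistent.

Conversely, given a satisfying assignment, choose isolated witnesses in which the sources of true literals hold. For each clause, choose an isolated witness omitting the sink of one true literal. Apply Lemma 3.8(2).

*Part 4.* We reduce from Vertex Cover. Let $\varphi$ witness that $\alpha$ is costly, with $\min\varphi=0$ and $\min(\varphi+\alpha)=1$. Take a copy of $\varphi$ for each vertex and a copy of the hard driver for each edge. Link the two ports of an edge to the copies of $\alpha$ at its two ends.

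In an isolated optimal solution, one port of each edge fails. So the vertices at which $\alpha$ holds form a cover, and each costs at least $1$. Conversely, Lemma 3.8(2) turns a cover of size $k$ into a solution of cost $k$. □

We can now combine the cases.

**Theorem 4.2** Let $\Gamma$ be a finite set of cost functions in which $\{\mathtt{PP}\}$ or $\{\mathtt{PP},\mathtt{EQ}\}$ is definable. Then $\mathrm{ROPT}(\Gamma)$ is polynomial or NP-complete. More precisely:

1. If $\Gamma$ is linear, the problem coincides with the temporal problem for $\Gamma^{\rm ch}$.
2. Otherwise it is NP-complete if $\Gamma$ or its dual satisfies one of the four conditions of Theorem 4.1, and polynomial if neither does.

**Proof:** The linear case follows from Lemma 2.5 and Theorem 2.4. In the other case, hardness is Theorem 4.1. If none of its conditions holds, Lemma 2.9 shows that Theorem 3.6 or Theorem 3.14 applies to $\Gamma$ or its dual. □

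For RCC-5 itself, the assumption of parthood can be dropped.

**Theorem 4.3** For every finite set $\Gamma$ of RCC-5 cost functions, $\mathrm{ROPT}(\Gamma)$ is polynomial or NP-complete.

**Proof:** Let $\mathcal C$ consist of the finite sums, on one pair of variables, of members of $\Gamma$ and their converses. There are two easy cases.

- If every member of $\Gamma$ is least at $\mathtt{EQ}$, a constant interpretation is optimal.
- Suppose that every member of $\mathcal C$ is least at $\mathtt{DR}$ or $\mathtt{PO}$, or is infinite outside $\mathtt{EQ}$. Add up the terms on each pair, merge any pair whose sum is infinite outside $\mathtt{EQ}$, and repeat. Then give each remaining pair the better of $\mathtt{DR}$ and $\mathtt{PO}$. As in Jonsson and Drakengren (1997), this choice is realised by a private element for each variable and a shared element for each $\mathtt{PO}$ pair.

Otherwise, applying $\mathrm{Opt}$ gives a non-empty definable RCC-5 relation $D$ without $\mathtt{EQ}$. There is also a $\varphi\in\mathcal C$, finite somewhere outside $\mathtt{EQ}$, with $\mathrm{Opt}(\varphi)\subseteq\{\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}$.

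Adding the point $\varnothing$ never increases a definable function, by induction over Definition 2.2. So we need only consider configurations containing $\varnothing$. Each basic relation has exactly one such configuration.

*Case 1: $\mathrm{Opt}(\varphi)$ contains exactly one of $\mathtt{PP}$ and $\mathtt{PPI}$.* Theorem 4.2 applies.

*Case 2: it contains both.* If $\Gamma$ is linear, use Lemma 2.5 and Theorem 2.4. Otherwise a definable incomparability agrees with a non-empty $J\subseteq\{\mathtt{DR},\mathtt{PO}\}$. Satisfiability for any such $J$ together with either $\{\mathtt{PP},\mathtt{PPI}\}$ or $\{\mathtt{PP},\mathtt{PPI},\mathtt{EQ}\}$ is NP-complete (Jonsson & Drakengren, 1997, Theorem 4.2 and Table 2).

*Case 3: $\mathrm{Opt}(\varphi)=\{\mathtt{EQ}\}$.* Normalise $\varphi(\mathtt{EQ})=0$, and let $\lambda>0$ be the next least value. Call a basic relation *cheap* if $\varphi$ has value $\lambda$ at it or its converse. We claim that some definable binary relation $D'$ excludes $\mathtt{EQ}$ and contains a cheap relation.

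If $D$ contains one, take $D'=D$. Otherwise, passing to the converse of $\varphi$ if necessary, let $\varphi(T)=\lambda$ with $T\in\{\mathtt{DR},\mathtt{PO},\mathtt{PP}\}$. Consider
$$\sum_{i<j\le k}D(t_i,t_j)+\sum_{i\le k}\varphi(t_i,z).$$
The first sum is satisfiable, and we can then arrange $t_i\,T\,z$ for all $i$. For $\mathtt{DR}$, let $z$ consist of a new element. For $\mathtt{PP}$, add all the $t_i$ to it. For $\mathtt{PO}$, split every old element in two and add one half of each to it. This costs $k\lambda$, which is optimal among solutions where $z$ differs from every $t_i$.

If $z=t_i$, each other $t_j$ stands in a relation to $z$ that is neither $\mathtt{EQ}$ nor cheap. The cost is then at least $(k-1)\mu$ for a fixed $\mu>\lambda$. So for large fixed $k$, applying $\mathrm{Opt}$ and restricting to $(t_1,z)$ gives $D'$.

The definable function $\psi(u,v)=\min_w(\varphi(u,w)+\varphi(v,w))$ is $0$ on equal regions, at least $\lambda$ on distinct ones, and exactly $\lambda$ on cheap pairs. Given a graph with terminals $t_1,t_2,t_3$, require $D'(t_i,t_j)$ for $i<j$ and put $\psi$ on each edge. In any solution, the edges with distinct end regions separate the terminals. Conversely, any partition separating them can be realised by three regions in the cheap relation of $D'$. The minimum is thus $\lambda$ times the least number of edges separating the terminals. The corresponding decision problem is NP-complete (Dahlhaus, Johnson, Papadimitriou, Seymour, & Yannakakis, 1994). □

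## 5. Discussion

Preferences about overlap behave differently from preferences about parthood. With hard constraints $\{\mathtt{PP}\}$ and $\{\mathtt{DR}\}$, a finite positive penalty for $x\not\subseteq y$ already gives NP-completeness, by Lemma 3.2 and Theorem 4.1.

In contrast, take the basic relations and $z=x\cap y$ as hard constraints, with both rewards and penalties for the non-emptiness of intersections of bounded arity. Let $\mathrm{cl}$ be closure under the implications between variables that the hard constraints express. A required non-inclusion $x\not\subseteq y$ can be met iff $y\notin\mathrm{cl}(\{x\})$. It remains to choose which singletons and scopes of terms are faces, where some choices are prescribed and choosing $X$ forces every such subset of $\mathrm{cl}(X)$. The points $\mathrm{cl}(X)$ and $\varnothing$ realise any consistent choice. Minimising its weight is a minimum cut problem, a simple instance of the submodular minimisation in Section 3.

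Some questions are left open here. Theorem 4.2 does not cover languages of higher arity in which neither parthood relation is definable, and variables are not allowed to denote the empty set or the whole space. The criterion is stated in terms of definable relations, and we give no procedure for testing it on a given language. A valued classification of RCC-8 would be a natural next step.

## 6. Conclusions

The dichotomy for RCC-5 extends from satisfiability to optimisation, for every finite set of costs on the basic relations. When parthood or proper parthood is definable, it extends further to finite sets of cost functions of any arity over Boolean region terms.
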